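\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\form}[2]{\langle #1,#2\rangle_\eps}
\DeclareMathOperator{\supp}{supp}
\setlist[enumerate]{noitemsep}

\title{$\Gamma$-Convergence of Mollified Interaction Energies\\ without Fourier Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
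\maketitle

\begin{abstract}
Mollified interaction energies (MIEs) recast sampling as a minimization problem over probability measures. Their use rests on a theorem of Li, Liu, Korba, Yurochkin, and Solomon: for positive definite mollifiers, MIEs $\Gamma$-converge to the chi-square divergence plus one, and on compact domains their minimizers tend to the target. In this paper, we give a short proof of this theorem in its full generality. The upper bound is the inequality $2ab\le a^2+b^2$. The lower bound applies the Cauchy--Schwarz inequality to a measure and a fixed test function, and then uses the self-duality of $L^2$. The proof needs no Fourier transform, no form of Bochner's theorem, and no convolution square root of the mollifier. It also does not need the pointwise convergence of the energies.
\end{abstract}

\section{Introduction}
One way to sample from a density $p$ is to move a collection of particles so as to decrease an energy. \citet{li2023} introduced for this purpose the \emph{mollified interaction energy} (MIE)
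\[
\cE_\eps(\mu)=\iint \frac{\phi_\eps(x-y)}{\sqrt{p(x)p(y)}}\dd\mu(x)\dd\mu(y),
\]
where the \emph{mollifier} $\phi_\eps$ concentrates at the origin as $\eps\to0$. Their main theorem says that, for positive definite mollifiers, $\cE_\eps$ $\Gamma$-converges to $\chi^2(\cdot\,\|\,\mu^*)+1$, where $\mu^*$ is the target measure. On a compact domain, the minimizers therefore approach $\mu^*$.

The theorem assumes little. The domain is any closed set of positive volume, the weight $p^{-1/2}$ may be unbounded, and the mollifiers need not be dilations of one function. The original proof reaches this generality through harmonic analysis. It establishes a version of Bochner's theorem with an inversion formula and derives a Fourier representation of the energy. It then applies Fatou's lemma, a Fourier criterion for a measure to have an $L^2$ density, and Plancherel's theorem, and finally removes a cutoff. The upper bound comes from a separate theorem on pointwise convergence, which relies on the $L^p$ theory of mollifiers.

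We present a proof that uses positive definiteness directly. A positive semidefinite form satisfies the Cauchy--Schwarz inequality, and for a continuous, compactly supported $f\ge0$ this gives (Proposition~\ref{prop:test})
\[
\int f\,p^{-1/2}\dd\mu\le \cE_\eps(\mu)^{1/2}\norm{f}_2+o(1)\qquad\text{as }\eps\to0,
\]
with an error that is \emph{uniform in $\mu$}. The inequality thus survives weak limits. In the limit it says that $p^{-1/2}\mu$ is a bounded functional on $L^2$, and the squared norm of that functional is $\chi^2(\mu\,\|\,\mu^*)+1$. This is the lower bound. The upper bound needs no limit, because $\cE_\eps\le\chi^2(\cdot\,\|\,\mu^*)+1$ for every $\eps$. Together they prove Theorem~\ref{thm:gamma}.

\section{Related Works}

\textbf{Mollified interaction energies.}
Theorems~\ref{thm:pointwise} and~\ref{thm:gamma} are due to \citet{li2023}, where they carry the same numbers. Theirs is the only earlier proof of Theorem~\ref{thm:gamma} in this generality that we know. We keep two of their ideas: absorbing $p^{-1/2}$ into the measure, and using $\phi_\eps\ge0$ to discard the mass outside a compact set. Like them, we pass from $\Gamma$-convergence to minimizers by the usual compactness argument. Our contribution is a shorter route to the two $\Gamma$-convergence inequalities.

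\textbf{Blob methods and convolution squares.}
\citet[Theorem 4.1]{carrillo2019} prove $\Gamma$-convergence for a class of regularized energies that includes the unweighted energy $\int(\phi_\eps*\mu)\dd\mu$. They assume $\phi_\eps=\zeta_\eps*\zeta_\eps$, where $\zeta_\eps$ is a dilation of a fixed even probability density with suitable regularity and decay. That energy then equals $\norm{\zeta_\eps*\mu}_2^2$, and its lower bound reduces to the lower semicontinuity of the $L^2$ norm. \citet{craig2023} study the weighted functional $\int(\zeta_\eps*\mu)^2/p$, which is built from a square by definition. On the sphere, \citet{peletier2025} likewise assume a nonnegative convolution square root. Theorem~\ref{thm:gamma} assumes no such root, and our proof does not construct one: the whole mollifier is moved onto the test function.

\textbf{Lower bounds by duality.}
The Cauchy--Schwarz inequality for mutual energies is classical in potential theory \citep{fuglede1960}, and bounding convex functionals from below by duality is a standard device in $\Gamma$-convergence \citep{dalmaso1993}. For $f$-divergences, duality gives the variational formula used by \citet{nguyen2010}. \citet{stein2024} and \citet{chen2025} use such formulas to study divergences regularized with a fixed kernel. We apply the same classical principle to MIEs, where the kernel varies and the weight is only locally bounded.

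\section{Convergence of mollified interaction energies}\label{sec:main}

\textbf{Notation.}
Measures are Borel. We write $\cP(X)$ for the probability measures concentrated on $X$, and $\cM_c$ for the vector space of finite signed measures on $\RR^n$ with compact support. Weak convergence is tested against bounded continuous functions. The continuous real functions with compact support form $C_c(\RR^n)$. The norm $\norm{\cdot}_2$ is that of $L^2(\RR^n)$, and $\norm{\cdot}_\infty$ is the supremum norm. We write $u\mu$ for the measure with density $u$ relative to $\mu$, identify a function $f$ with the measure $f\dd x$, and set $0\cdot\infty=0$.

\paragraph{Setup.}
Fix a closed set $X\subset\RR^n$ and a continuous $p:X\to(0,\infty)$ with $\int_Xp\dd x=1$.\footnote{This normalization is implicit in the theorems of \citet{li2023}. If $\int_Xp\dd x=Z\in(0,\infty)$, the energies and their limits are those for $p/Z$ divided by $Z$, and the minimizers are unchanged.} The target $\mu^*\in\cP(X)$ has density $p$. Define the weight
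\[
w(x):=p(x)^{-1/2}\quad\text{for }x\in X,\qquad w(x):=\infty\quad\text{for }x\notin X.
\]
The sublevel sets of $w$ are closed subsets of $X$, so $w$ is lower semicontinuous (l.s.c.) on $\RR^n$.

\subsection{Mollifiers and their energies}

\begin{definition}[family of mollifiers]\label{def:mollifier}
A \emph{family of mollifiers} $\{\phi_\eps\}_{\eps>0}$ consists of even, continuous probability densities on $\RR^n$ such that $\lim_{\eps\to0}\int_{|z|\ge\delta}\phi_\eps(z)\dd z=0$ for each $\delta>0$.
\end{definition}

\citet{li2023} also ask that $\phi_\eps$ be bounded and $C^1$, that it tend to zero uniformly away from the origin, and that $p$ be $C^1$. We will not use these conditions, so our setting contains theirs.

For $\alpha,\beta$ both in $\cM_c$, or both nonnegative and $\sigma$-finite, put
\[
\form{\alpha}{\beta}:=\iint\phi_\eps(x-y)\dd\alpha(x)\dd\beta(y).
\]
On $\cM_c$ this is a real-valued symmetric bilinear form.

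\begin{definition}[mollified interaction energy]
For $\mu\in\cP(\RR^n)$, let $\cE_\eps(\mu):=\form{w\mu}{w\mu}$ if $\mu(X)=1$, and $\cE_\eps(\mu):=\infty$ otherwise.
\end{definition}

\subsection{Convergence to $\chi^2$-divergence}

The divergence $\chi^2(\mu\,\|\,\mu^*)$ equals $\int(r-1)^2\dd\mu^*$ if $\mu=r\mu^*$, and is infinite if $\mu\not\ll\mu^*$. We abbreviate
\[
\cE(\mu):=\chi^2(\mu\,\|\,\mu^*)+1.
\]
Thus $\cE(\mu)\ge1$, with equality exactly when $\mu=\mu^*$.

\begin{theorem}[\citealp{li2023}]\label{thm:pointwise}
If $\cE(\mu)<\infty$, then $\cE_\eps(\mu)$ is finite for all $\eps>0$ and tends to $\cE(\mu)$ as $\eps\to0$.
\end{theorem}

Our proof of $\Gamma$-convergence does not depend on Theorem~\ref{thm:pointwise}. For completeness, we prove it in a few lines in Appendix~\ref{app:pointwise}.

\subsection{Positive definiteness and $\Gamma$-convergence}

We now let the measure vary with $\eps$. This calls for one more property of the mollifiers.

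\begin{definition}[positive definite mollifier]
We call $\phi_\eps$ \emph{positive definite} if $\form{\sigma}{\sigma}\ge0$ for all $\sigma\in\cM_c$, and \emph{strictly positive definite} if, in addition, equality forces $\sigma=0$.
\end{definition}

The strict version is the hypothesis ``i.s.p.d.\ on compact sets'' of \citet{li2023}. The next inequality replaces all of the Fourier analysis in their proof.

\begin{proposition}\label{prop:test}
Suppose every $\phi_\eps$ is positive definite. For each nonnegative $f\in C_c(\RR^n)$ there is a constant $C_f<\infty$, independent of $\eps$ and $\mu$, such that
\begin{equation}\label{eq:test}
\int fw\dd\mu\le\cE_\eps(\mu)^{1/2}\norm{f}_2+C_f\norm{f-\phi_\eps*f}_\infty
\qquad\text{whenever }\cE_\eps(\mu)<\infty.
\end{equation}
\end{proposition}

\begin{theorem}[\citealp{li2023}]\label{thm:gamma}
Suppose every $\phi_\eps$ is positive definite. Then $\cE_\eps$ $\Gamma$-converges to $\cE$ on $\cP(\RR^n)$ as $\eps\to0$. More precisely:
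\begin{enumerate}[label=(\alph*)]
\item\label{it:upper} $\cE_\eps(\mu)\le\cE(\mu)$ for all $\mu$ and $\eps$, so constant sequences are recovery sequences.
\item\label{it:lower} If $\eps_k\to0$ and $\mu_k\to\mu$ weakly in $\cP(\RR^n)$, then $\liminf_k\cE_{\eps_k}(\mu_k)\ge\cE(\mu)$.
\item\label{it:min} If $X$ is compact, then $\cE_\eps$ has a minimizer $\mu_\eps^*\in\cP(X)$, which is unique when $\phi_\eps$ is strictly positive definite. For any choice of minimizers, $\mu_\eps^*\to\mu^*$ weakly and $\cE_\eps(\mu_\eps^*)\to1$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:gamma}.

\begin{remark}
Positive definiteness enters \ref{it:lower} through a single use of the Cauchy--Schwarz inequality, but it cannot be omitted. Take $X=[0,1]$, $p=1$, and $\phi_\eps=\eps^{-1}\phi(\cdot/\eps)$, where $\phi$ is a smooth even probability density supported in $\{1/3\le|z|\le2/3\}$. The measures $\mu_k=\frac1k\sum_{j=1}^k\delta_{j/k}$ converge weakly to $\mu^*$. Since $\phi$ vanishes on the integers, $\cE_{1/k}(\mu_k)=0$, whereas $\cE(\mu^*)=1$.
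\end{remark}

\section{Conclusion}
We have derived the $\Gamma$-convergence of MIEs from one inequality against test functions. The test function carries the mollifier, so the measures need no regularity. Its support supplies the cutoff, so the weight needs no global bound. The domain enters the $\Gamma$-convergence proof only as a closed set, so its boundary needs no separate treatment.

Two limitations of the original theorem remain. It gives no rate for $\mu_\eps^*\to\mu^*$, and it does not cover curved domains of lower dimension. Because \eqref{eq:test} holds at each fixed $\eps$ and involves no Fourier transform, it may be a useful starting point for both questions.

\begin{thebibliography}{99}

\bibitem[Billingsley(1999)]{billingsley1999}
P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, 2nd edition, 1999.

\bibitem[Carrillo et~al.(2019)]{carrillo2019}
J.~A. Carrillo, K.~Craig, and F.~S. Patacchini. A blob method for diffusion. \emph{Calculus of Variations and Partial Differential Equations}, 58, 2019. arXiv:1709.09195.

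\bibitem[Chen et~al.(2025)]{chen2025}
Z.~Chen, A.~Mustafi, P.~Glaser, A.~Korba, A.~Gretton, and B.~K. Sriperumbudur. (De)-regularized maximum mean discrepancy gradient flow. \emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2409.14980.

\bibitem[Craig et~al.(2023)]{craig2023}
K.~Craig, K.~Elamvazhuthi, M.~Haberland, and O.~Turanova. A blob method for inhomogeneous diffusion with applications to multi-agent control and sampling. \emph{Mathematics of Computation}, 92, 2023. arXiv:2202.12927.

\bibitem[Dal~Maso(1993)]{dalmaso1993}
G.~Dal~Maso. \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser, 1993.

\bibitem[Folland(1999)]{folland1999}
G.~B. Folland. \emph{Real Analysis: Modern Techniques and Their Applications}. Wiley, 2nd edition, 1999.

\bibitem[Fuglede(1960)]{fuglede1960}
B.~Fuglede. On the theory of potentials in locally compact spaces. \emph{Acta Mathematica}, 103:139--215, 1960.

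\bibitem[Li et~al.(2023)]{li2023}
L.~Li, Q.~Liu, A.~Korba, M.~Yurochkin, and J.~Solomon. Sampling with mollified interaction energy descent. In \emph{International Conference on Learning Representations}, 2023. arXiv:2210.13400.

\bibitem[Nguyen et~al.(2010)]{nguyen2010}
X.~Nguyen, M.~J. Wainwright, and M.~I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Transactions on Information Theory}, 56(11):5847--5861, 2010.

\bibitem[Peletier and Shalova(2025)]{peletier2025}
M.~A. Peletier and A.~Shalova. Nonlinear diffusion limit of non-local interactions on a sphere. arXiv:2512.03185, 2025.

\bibitem[Stein et~al.(2024)]{stein2024}
V.~Stein, S.~Neumayer, N.~Rux, and G.~Steidl. Wasserstein gradient flows for Moreau envelopes of $f$-divergences in reproducing kernel Hilbert spaces. arXiv:2402.04613, 2024.

\end{thebibliography}

\appendix
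\section{Detailed Analysis}

Besides Tonelli's theorem and the Cauchy--Schwarz inequality, we use the following textbook facts \citep{billingsley1999,folland1999}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:port} \emph{Portmanteau theorem.} If $\mu_k\to\mu$ weakly and $u:\RR^n\to[0,\infty]$ is l.s.c., then $\int u\dd\mu\le\liminf_k\int u\dd\mu_k$.
\item\label{F:riesz} \emph{Self-duality of $L^2$.} The space $C_c(\RR^n)$ is dense in $L^2(\RR^n)$, and a linear functional $\ell$ on it with $|\ell(f)|\le M\norm{f}_2$ has the form $\ell(f)=\int fg\dd x$ with $\norm{g}_2\le M$.
\item\label{F:unique} A measure on $\RR^n$ that is finite on compact sets is determined by its integrals against $C_c(\RR^n)$.
\item\label{F:compact} For compact $X$, every sequence in $\cP(X)$ has a weakly convergent subsequence, and $\mu_k\to\mu$ weakly implies $\mu_k\otimes\mu_k\to\mu\otimes\mu$ weakly.
\end{enumerate}

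\subsection{Preliminaries}

\begin{lemma}\label{lem:mollifier}
Every family of mollifiers satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item\label{it:young} $\form{g}{g}\le\norm{g}_2^2$ for all nonnegative $g\in L^2(\RR^n)$ and all $\eps>0$.
\item\label{it:uniform} $\norm{f-\phi_\eps*f}_\infty\to0$ as $\eps\to0$ for all bounded, uniformly continuous $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
For \ref{it:young}, integrate $g(x)g(y)\le\frac12(g(x)^2+g(y)^2)$ against $\phi_\eps(x-y)\dd x\dd y$. For \ref{it:uniform}, let $\eps\to0$ and then $\delta\to0$ in
\[
\norm{f-\phi_\eps*f}_\infty\le\sup_{|x-y|<\delta}|f(x)-f(y)|+2\norm{f}_\infty\int_{|z|\ge\delta}\phi_\eps(z)\dd z.\qedhere
\]
\end{proof}

We next rewrite the definition of $\cE$ in terms of $w\mu$.

\begin{lemma}\label{lem:chi}
For $\mu\in\cP(\RR^n)$, we have $\cE(\mu)<\infty$ if and only if $w\mu$ has a Lebesgue density $g\in L^2(\RR^n)$. In that case $\mu(X)=1$ and $\cE(\mu)=\norm{g}_2^2$.
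\end{lemma}
\begin{proof}
Either condition implies $\mu\ll\mu^*$. For the first, this holds by definition. For the second, $w\mu$ is finite on balls, which forces $\mu(\RR^n\setminus X)=0$, and on $X$ we have $\mu=g\sqrt p\dd x$. So we may write $\mu=r\mu^*$. Then $w\mu$ has density $g=r\sqrt p$ on $X$ and $g=0$ elsewhere, and $\cE(\mu)=\int r^2\dd\mu^*=\int g^2\dd x$.
\end{proof}

\subsection{Positive definiteness and $\Gamma$-convergence}\label{app:gamma}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
The set $K:=X\cap\supp f$ is compact, so $C_f:=\max_Kw$ is finite (take $C_f=0$ if $K$ is empty). The measure $\nu:=\ind_Kw\mu$ lies in $\cM_c$ and has mass at most $C_f$. Finite energy means that $\mu(X)=1$. Hence
\begin{align*}
\int fw\dd\mu=\int f\dd\nu
&=\form{\nu}{f}+\int(f-\phi_\eps*f)\dd\nu\\
&\le\form{\nu}{\nu}^{1/2}\form{f}{f}^{1/2}+C_f\norm{f-\phi_\eps*f}_\infty,
\end{align*}
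by the Cauchy--Schwarz inequality for the positive semidefinite form $\form{\cdot}{\cdot}$ on $\cM_c$. Finally, $\form{\nu}{\nu}\le\cE_\eps(\mu)$ because $0\le\nu\le w\mu$ and $\phi_\eps\ge0$, and $\form{f}{f}\le\norm{f}_2^2$ by Lemma~\ref{lem:mollifier}\ref{it:young}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
\ref{it:upper} We may assume $\cE(\mu)<\infty$. With $g$ as in Lemma~\ref{lem:chi}, Lemma~\ref{lem:mollifier}\ref{it:young} gives
\[
\cE_\eps(\mu)=\form{g}{g}\le\norm{g}_2^2=\cE(\mu).
\]

\ref{it:lower} We may assume $L:=\liminf_k\cE_{\eps_k}(\mu_k)<\infty$ and, after passing to a subsequence, that the energies are finite and converge to $L$. Let $f\in C_c(\RR^n)$. The function $|f|w$ is l.s.c.: at a zero of $f$ it takes its least possible value, and near any other point it is an l.s.c.\ function times a positive continuous one. Apply \eqref{eq:test} to $|f|$, $\eps_k$, and $\mu_k$. The error term tends to zero by Lemma~\ref{lem:mollifier}\ref{it:uniform}, so \ref{F:port} yields
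\[
\int|f|w\dd\mu\le\liminf_{k\to\infty}\int|f|w\dd\mu_k\le\sqrt L\,\norm{f}_2.
\]
Thus $w\mu$ is finite on compact sets, and by \ref{F:riesz} there is $g$ with $\norm{g}_2^2\le L$ such that $\int fw\dd\mu=\int fg\dd x$ for all $f\in C_c(\RR^n)$. By \ref{F:unique}, applied to $w\mu+g^-\dd x$ and $g^+\dd x$, the measure $w\mu$ has density $g$. Lemma~\ref{lem:chi} gives $\cE(\mu)=\norm{g}_2^2\le L$.

\ref{it:min} The kernel $\phi_\eps(x-y)w(x)w(y)$ is continuous on the compact set $X\times X$. By \ref{F:compact}, $\cE_\eps$ is weakly continuous on $\cP(X)$ and attains its minimum there. If $\mu$ and $\mu'$ are minimizers and $\sigma:=w\mu-w\mu'$, the parallelogram identity gives
\[
\form{\sigma}{\sigma}=2\cE_\eps(\mu)+2\cE_\eps(\mu')-4\cE_\eps\bigl(\tfrac{\mu+\mu'}{2}\bigr)\le0.
\]
If $\phi_\eps$ is strictly positive definite, this forces $\sigma=0$, so $\mu=\mu'$.

By \ref{it:upper}, any minimizer satisfies $\cE_\eps(\mu_\eps^*)\le\cE_\eps(\mu^*)\le1$. By \ref{F:compact}, every sequence $\eps_k\to0$ has a subsequence along which $\mu_{\eps_k}^*$ converges weakly to some $\mu$. Along it, \ref{it:lower} gives
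\[
1\le\cE(\mu)\le\liminf_{k\to\infty}\cE_{\eps_k}(\mu_{\eps_k}^*)\le\limsup_{k\to\infty}\cE_{\eps_k}(\mu_{\eps_k}^*)\le1.
\]
So $\mu=\mu^*$ and the minimal energies tend to $1$. Since the original sequence was arbitrary, both limits hold as $\eps\to0$.
\end{proof}

\subsection{Convergence to $\chi^2$-divergence}\label{app:pointwise}

The following argument does not assume positive definiteness and was not used above.

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
Take $g$ from Lemma~\ref{lem:chi} and let $A_g(z):=\int g(x)g(x+z)\dd x$. For $h\in C_c(\RR^n)$ we have $A_h\in C_c(\RR^n)$ and $\norm{A_g-A_h}_\infty\le\norm{g-h}_2(\norm{g}_2+\norm{h}_2)$. By density, $A_g$ is a uniform limit of functions in $C_c(\RR^n)$, so it is bounded and uniformly continuous. Substituting $y=x+z$ gives
\[
\cE_\eps(\mu)=\form{g}{g}=(\phi_\eps*A_g)(0).
\]
This is finite, and by Lemma~\ref{lem:mollifier}\ref{it:uniform} it tends to $A_g(0)=\norm{g}_2^2=\cE(\mu)$.
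\end{proof}

\end{document}
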